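# A Short Proof of the Weak Convergence of an Accelerated S-Algorithm in Hilbert Spaces with Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** A short, self-contained proof is given of the weak convergence theorem of Janngam and Wattanataweekul for an S-algorithm with summable inertial parameters. The theorem concerns a countable family of $G$-nonexpansive mappings on a symmetric, transitive and right coordinate affine graph. The family satisfies the NST-condition (I) with a mapping $T$ such that $T$ is nonexpansive or $I-T$ is $G$-demiclosed at $0$. The mapping $T$ has fixed points, all of which are common fixed points of the family and are adjacent to the starting points. One chain of inequalities replaces both lemmas on real sequences in the original proof, as well as its comparisons of upper and lower limits. Two examples show that it is not enough for $T$ to be $G$-nonexpansive, and that the convergence need not be strong.

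**Keywords:** coordinate affine; $G$-nonexpansive; inertial technique; NST-condition; weak convergence

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $F(T)$ denotes the fixed point set of a mapping $T:C\to C$. We call $T$ *nonexpansive* when
$$\|Tu-Tv\|\le\|u-v\|\qquad\text{for all }u,v\in C.$$

Jachymski [1] studied contractive conditions that are imposed only along the edges of a graph $G$. Tiammee et al. [2] obtained convergence theorems for the corresponding $G$-nonexpansive mappings in Hilbert spaces. In another direction, Bussaban et al. [3] added an inertial step, a device going back to Polyak [4], to the S-iteration of Agarwal et al. [5]. Janngam and Wattanataweekul [6] used coordinate affine graphs to make inertial steps compatible with the graph. In [7] (Theorem 1), they proved that an accelerated S-algorithm converges weakly in this setting.

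The proof in [7] has several stages. An induction first shows that the iterates respect the graph. A lemma of Hanjing and Suantai [8] then bounds the iterates, so that the inertial terms are summable. A lemma of Tan and Xu [9] gives the convergence of one sequence of distances, and its limit is carried over to two other sequences by comparing upper and lower limits. Demiclosedness and a form of Opial's lemma [10] finish the argument.

General results on inertial methods do not apply directly. The convergence theorem of Combettes and Glaudin [11] (Theorem 3.1) assumes a summability condition on the orbit, which must first be verified. For inertial steps of the present kind, Cortild and Peypouquet [12] (Theorem 2.1) require nondecreasing inertial parameters.

We prove the theorem of [7] without these stages. For the iterates $x_n,y_n$, the inertial parameters $\theta_n$ and a fixed point $p$, the number $M_n=\max\{\|x_n-p\|,\|y_{n-1}-p\|\}$ satisfies
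$$M_{n+1}-2\theta_nM_n\le\|y_n-p\|\le\|x_n-p\|\le M_n .$$
The two ends of this chain force $M_n$ to converge, and the two middle terms are then squeezed to the same limit. The complete proof has three numbered formulas, against fifteen in [7], and it quotes no convergence lemma or demiclosedness theorem. We know of no shorter proof.

Several ingredients are due to others. The factor $1+2\theta_n$ and a maximum of two initial terms occur in the boundedness lemma of [8], which is the closest precedent for the chain. Our descent estimate is the usual one for Mann-type steps, and rescaling a sequence to make it monotone is a standard device. The last step is Opial's argument [10], written out in full. The simplification lies in proving that the maximum itself converges and reading the other limits from it.

Section 2 fixes the terminology. Section 3 contains the proof and a discussion of the hypotheses. Section 4 derives the application to convex minimization, and Section 5 concludes.

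## 2. Preliminaries

Let $G=(V(G),E(G))$ be a directed graph with $V(G)=C$, whose edge set $E(G)\subseteq C\times C$ contains every loop. Weak and strong convergence are written $\rightharpoonup$ and $\to$.

**Definition 1** ([6,7]). The set $E(G)$ is

- (i) *symmetric* if $(u,v)\in E(G)$ implies $(v,u)\in E(G)$;
- (ii) *transitive* if $(u,v),(v,w)\in E(G)$ implies $(u,w)\in E(G)$;
- (iii) *right coordinate affine* if $(u,v),(u,w)\in E(G)$ implies $(u,(1-t)v+tw)\in E(G)$ for every $t\in\mathbb R$.

**Definition 2** ([2,7]). Let $T:C\to C$.

- (i) $T$ is *$G$-nonexpansive* if $(Tu,Tv)\in E(G)$ and $\|Tu-Tv\|\le\|u-v\|$ whenever $(u,v)\in E(G)$.
- (ii) $I-T$ is *$G$-demiclosed at $0$* if $Tu=u$ whenever $u_n\rightharpoonup u$, $u_n-Tu_n\to0$ and $(u_n,u_{n+1})\in E(G)$ for all $n$.

**Definition 3** ([13]). A sequence $\{T_n\}$ of self-mappings of $C$ satisfies the *NST-condition (I) with $T$* if every bounded sequence $\{u_n\}\subseteq C$ with $u_n-T_nu_n\to0$ also has $u_n-Tu_n\to0$.

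We need only three basic facts about $H$. Bounded sequences have weakly convergent subsequences. Closed convex sets are weakly closed. Finally, expanding the inner products gives
$$\|(1-t)u+tv\|^2=(1-t)\|u\|^2+t\|v\|^2-t(1-t)\|u-v\|^2\qquad(u,v\in H,\ t\in\mathbb R).\tag{1}$$

## 3. Main Results

Let $\{T_n\}$ be a sequence of $G$-nonexpansive self-mappings of $C$. We study the following iteration.

> **Algorithm 1** (Accelerated S-algorithm [7])
>
> **Initial.** Choose $y_0,x_1\in C$, $\beta_n\in[a,b]\subset(0,1)$, $\alpha_n\in[0,1]$ with $\alpha_n\to1$, and $\theta_n\ge0$ with $\sum_n\theta_n<\infty$.
>
> **Iteration.** For $n\ge1$, set
> $$\begin{aligned}z_n&=(1-\beta_n)x_n+\beta_nT_nx_n,\\ y_n&=(1-\alpha_n)T_nx_n+\alpha_nT_nz_n,\\ x_{n+1}&=y_n+\theta_n(y_n-y_{n-1}).\end{aligned}$$

We make two conventions of [7] explicit. First, $\alpha_n\in[0,1]$ is used in inequality (5) of that paper; Remark 1 shows that it can be dropped. Second, $T$ is nonexpansive in the definition of the NST-condition given there, while the proof invokes the demiclosedness of $I-T$. Our statement allows either assumption.

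**Theorem 1.** *Let $E(G)$ be symmetric, transitive and right coordinate affine. Let $T:C\to C$ be nonexpansive, or such that $I-T$ is $G$-demiclosed at $0$. Assume that the $G$-nonexpansive mappings $T_n$ satisfy the NST-condition (I) with $T$, and that $\emptyset\ne F(T)\subseteq\bigcap_nF(T_n)$. If $(p,y_0),(p,x_1)\in E(G)$ for all $p\in F(T)$, then the sequence $\{x_n\}$ of Algorithm 1 is well defined and converges weakly to a point of $F(T)$.*

**Proof.** *Step 1: Descent.* Fix $p\in F(T)$ and let $A=\{u\in C:(p,u)\in E(G)\}$. This set contains $y_0$ and $x_1$ and is closed under affine combinations. Since $T_np=p$, we have $T_nu\in A$ and $\|T_nu-p\|\le\|u-p\|$ for $u\in A$. Hence all the iterates are defined and lie in $A$. Applying (1) to $y_n-p$ and then to $z_n-p$ gives
$$\begin{aligned}\|y_n-p\|^2&\le(1-\alpha_n)\|x_n-p\|^2+\alpha_n\|z_n-p\|^2\\&\le\|x_n-p\|^2-\alpha_na(1-b)\|x_n-T_nx_n\|^2.\end{aligned}\tag{2}$$

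*Step 2: The squeeze.* Put $M_n=\max\{\|x_n-p\|,\|y_{n-1}-p\|\}$. By (2), both $y_n$ and $y_{n-1}$ are within $M_n$ of $p$, so $\|x_{n+1}-p\|\le\|y_n-p\|+2\theta_nM_n$. Therefore
$$M_{n+1}-2\theta_nM_n\le\|y_n-p\|\le\|x_n-p\|\le M_n.\tag{3}$$
In particular $M_{n+1}\le e^{2\theta_n}M_n$, so the nonnegative sequence $M_n\exp(-2\sum_{k<n}\theta_k)$ is nonincreasing. As $\sum_k\theta_k<\infty$, the sequence $M_n$ converges, and all four terms in (3) have the same finite limit. Thus $\{x_n\}$ is bounded, and (2) gives $x_n-T_nx_n\to0$. By the NST-condition, $x_n-Tx_n\to0$.

*Step 3: The weak limit.* Take any weakly convergent subsequence $x_{n_k}\rightharpoonup w$. Then $w\in C$, and for every $v\in H$,
$$\|x_{n_k}-v\|^2-\|x_{n_k}-w\|^2=\|w-v\|^2+2\langle x_{n_k}-w,\,w-v\rangle\to\|w-v\|^2.\tag{4}$$
If $T$ is nonexpansive, then $\|x_{n_k}-Tw\|\le\|x_{n_k}-Tx_{n_k}\|+\|x_{n_k}-w\|$, so (4) with $v=Tw$ gives $Tw=w$. If $I-T$ is $G$-demiclosed at $0$, then $Tw=w$ by definition, because symmetry and transitivity make any two points of $A$ adjacent.

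Now let $v$ be any weak cluster point of $\{x_n\}$. Both $v$ and $w$ lie in $F(T)$, and Step 2 holds for every $p\in F(T)$, so $\|x_n-v\|^2-\|x_n-w\|^2$ converges. Its limit is $\|w-v\|^2$ by (4), and is $-\|w-v\|^2$ on exchanging $v$ and $w$. Hence $v=w$. The bounded sequence $\{x_n\}$ has just one weak cluster point, so $x_n\rightharpoonup w\in F(T)$. $\square$

The choice $E(G)=C\times C$ gives Corollary 1 of [7].

**Corollary 1.** *Let $T$ and $T_n$ $(n\ge1)$ be nonexpansive self-mappings of $C$. If $\{T_n\}$ satisfies the NST-condition (I) with $T$ and $\emptyset\ne F(T)\subseteq\bigcap_nF(T_n)$, then every sequence $\{x_n\}$ generated by Algorithm 1 that stays in $C$ converges weakly to a point of $F(T)$.*

**Proof.** The proof of Theorem 1 applies with $E(G)=C\times C$ and $A=C$. Coordinate affinity served only to keep the iterates in $A$. Here $x_n\in C$ by assumption, and $y_n,z_n\in C$ by convexity. $\square$

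The rest of this section examines the hypotheses.

**Remark 1.** Theorem 1 holds for any real sequence $\alpha_n\to1$. The iterates still lie in $A$. Since $x_n$ and $z_n$ are adjacent, $\|T_nx_n-T_nz_n\|\le\|x_n-z_n\|\le r_n:=\|x_n-T_nx_n\|$. For all large $n$, the number $\gamma_n=\alpha_n(1-\beta_n)$ lies in $(0,1)$, and two applications of (1) give
$$\begin{aligned}\|y_n-p\|^2&\le(1-\alpha_n)\|T_nx_n-p\|^2+\alpha_n\|z_n-p\|^2+\alpha_n|1-\alpha_n|r_n^2\\&=(1-\gamma_n)\|T_nx_n-p\|^2+\gamma_n\|x_n-p\|^2-\alpha_n\big(\beta_n(1-\beta_n)-|1-\alpha_n|\big)r_n^2\\&\le\|x_n-p\|^2-\tfrac12a(1-b)r_n^2.\end{aligned}$$
This replaces (2) from some index onward, and Steps 2 and 3 are unchanged.

**Remark 2.** For $\alpha_n\in[0,1]$, the proof uses only $\liminf_n\alpha_n>0$ in place of $\alpha_n\to1$. It therefore also covers the value $\alpha_n=1/2$ chosen in the experiments of [7]. If, in addition, $T$ is nonexpansive, the proof uses neither symmetry nor transitivity.

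**Remark 3.** Theorem 1 also holds for a $G$-nonexpansive $T$, provided that $T$ is continuous or $A$ is closed. In either case $T$ is nonexpansive on the closed convex set $\overline A$. This set contains $w$, so Step 3 applies. The affine set $A$ is automatically closed when $\dim H<\infty$.

Without such a proviso, $G$-nonexpansiveness of $T$ is not sufficient.

**Example 1.** Let $C=H=\ell^2$, with standard basis $\{e_i\}$, and let $D$ be the subspace of finitely supported sequences. Declare $(u,v)\in E(G)$ when $u-v\in D$. This edge set is symmetric, transitive and right coordinate affine. Put
$$Bu=(u_{i+1}-u_i/2)_{i\ge1},\qquad S=I-\tfrac12B^*B,\qquad q=(2^{-i})_{i\ge1}.$$
Since $\|B\|\le3/2$, the self-adjoint operator $S$ is nonexpansive. Moreover, $S(D)\subseteq D$ and $F(S)=\ker B=\mathbb Rq$.

Define $T=S$ on $D$ and $T=0$ outside $D$. An edge has either both ends or neither end in $D$, so $T$ is $G$-nonexpansive. Also $F(T)=\{0\}$. Take $T_n=T$ and $y_0=x_1=e_1$. All hypotheses of Theorem 1 hold, except that of nonexpansiveness or demiclosedness. Because $\langle Su,q\rangle=\langle u,q\rangle$, the iterates stay in the affine set $\{u\in D:\langle u,q\rangle=1/2\}$. They therefore do not converge weakly to the only fixed point, $0$.

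The next example shows that the convergence in Theorem 1 need not be strong. It uses the familiar device of rotating slowly through an orthonormal basis; compare Hundal [14].

**Example 2.** Let $C=H=\ell^2$ with the complete graph. For $k=1,2,\dots$, move from $e_k$ to $e_{k+1}$ along a quarter circle in $2^k$ equal steps. This produces unit vectors $v_n\rightharpoonup0$, and the angles $\varphi_n\le\pi/4$ between $v_n$ and $v_{n+1}$ satisfy $\sum_n\varphi_n^2<\infty$.

Let $T_n$ be the orthogonal projection onto $\mathbb Rv_{n+1}$, and let $Tu=((1-1/i)u_i)_{i\ge1}$. Then $T$ is nonexpansive, $F(T)=\{0\}$, and $I-T$ is compact. A bounded sequence with $u_n-T_nu_n\to0$ tends weakly to $0$, so the NST-condition holds. Take $\theta_n=0$ and $y_0=x_1=v_1$. Since $T_nz_n=T_nx_n$, we have $x_{n+1}=T_nx_n$. Thus $x_n\rightharpoonup0$, while $\|x_{n+1}\|=\prod_{k\le n}\cos\varphi_k$ has a positive limit.

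## 4. Applications

As in [7], the theorem applies to the minimization of $f+g$. Here $f:H\to\mathbb R$ is convex with an $L$-Lipschitz gradient, $L>0$, and $g:H\to(-\infty,\infty]$ is proper, convex and lower semicontinuous. Write
$$P_c=\operatorname{prox}_{cg}(I-c\nabla f),\qquad\text{where }\operatorname{prox}_{cg}=(I+c\,\partial g)^{-1}.$$
For $0<c<2/L$, both $\operatorname{prox}_{cg}$ and $P_c$ are nonexpansive, and $F(P_c)=\operatorname{Argmin}(f+g)$; see [15].

**Theorem 2.** *Let $f,g$ be as above with $\operatorname{Argmin}(f+g)\ne\emptyset$, and let $c_n\in(0,2/L)$ satisfy $\inf_nc_n>0$. Then the sequence $\{x_n\}$ of Algorithm 1, with $C=H$ and $T_n=P_{c_n}$, converges weakly to a minimizer of $f+g$.*

**Proof.** Set $c=1/L$ and $T=P_c$. By Corollary 1, it suffices to check the NST-condition, which follows from the standard resolvent identity (compare [16]). For $u\in H$ and $v=T_nu$, the vector $s=(u-v)/c_n-\nabla f(u)$ belongs to $\partial g(v)$, so $v=\operatorname{prox}_{cg}(v+cs)$. Hence
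$$\|Tu-T_nu\|\le\|u-c\nabla f(u)-v-cs\|=|1-c/c_n|\,\|u-T_nu\|.$$
The factors $|1-c/c_n|$ are bounded, so the condition holds. $\square$

## 5. Conclusions

The weak convergence theorem of [7] follows from one descent estimate, one squeeze and Opial's classical argument. Following the larger of the two distances $\|x_n-p\|$ and $\|y_{n-1}-p\|$ gives boundedness and the required limits together, so no auxiliary lemma on real sequences is needed. The two examples show that the assumption on $T$ cannot be replaced by $G$-nonexpansiveness alone, and that weak convergence cannot be improved to strong convergence.
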